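\documentclass{article}
\usepackage{fullpage,url}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tabularx}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMD}{\mathrm{MMD}_k}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{Comparing kernelised Bregman divergences with\\ maximum mean discrepancy: a one-dimensional proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applying a convex function to the norm of a kernel mean embedding generates a Bregman divergence, called a deformed squared maximum mean discrepancy (MMD).
Tsuchida and Nielsen showed that on a ball this divergence lies between two explicit multiples of the squared MMD.
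Their proof diagonalises a Hessian operator and integrates it along a segment.
We prove the same theorem in a few lines, without the Hessian.
Once the norms of the two embeddings are fixed, the inequalities are affine in their inner product, and at its two extreme values they are Taylor's theorem on the real line.
The argument also shows that the constants are optimal.
In addition, we remove the Hessian from the characterisation of symmetric functional Bregman divergences, which therefore holds without assuming twice differentiability.
\end{abstract}

\section{Introduction}
A differentiable convex function $\Phi$ lies above each of its tangents, and the gap
\begin{equation}
\label{eq:bd}
d_\Phi(f,g)=\Phi(f)-\Phi(g)-\langle f-g,\nabla\Phi(g)\rangle
\end{equation}
is its Bregman divergence~\citep{bregman1967}.
When $f$ and $g$ are functions, one speaks of a functional Bregman divergence (FBD)~\citep{frigyik2008}.
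\citet{tsuchida2026} develop FBDs on Hilbert spaces and single out the generators $\Phi(p)=\phi(\|\mu(p)\|_{\cH})$, where $\mu$ is a kernel mean embedding.
The choice $\phi(r)=r^2$ gives the squared maximum mean discrepancy (MMD)~\citep{gretton2012}, and other choices deform it.

The main result about this family is a sandwich bound~\citep[Theorem~16]{tsuchida2026}, which compares each deformation with the squared MMD from above and below.
The estimation guarantees for the family rest on it.
We show that the bound is a statement about three real numbers, and that only the collinear case needs checking.

\subsection{Contributions}
\begin{itemize}
\item We prove the sandwich bound, with its original constants, from the Cauchy--Schwarz inequality and the scalar Taylor theorem (Theorem~\ref{thm:sandwich}).
The idea of pushing the angle between two vectors to its extremes was used by \citet{kindermann2019} for a different inequality.
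Table~\ref{tab:routes} compares our proof with the alternatives.
\item We show that the constants are just the extreme values of $\phi''$, and that they cannot be improved (Proposition~\ref{prop:sharp}).
\item As a secondary result, we give an algebraic proof that symmetric FBDs have quadratic generators (Theorem~\ref{thm:symmetric}).
It is about as long as the proof of \citet[Theorem~12]{tsuchida2026}, but needs neither their twice differentiability assumption nor their Legendre assumption.
\end{itemize}
None of our proofs uses a result of \citet{tsuchida2026}.

\begin{table}[t]
\centering
\begin{tabularx}{\textwidth}{X|c|c|c|c}
Ingredient & Hessian & Convexity & Splitting & This paper\\ \hline
Hessian on $\cH$ and its spectrum & \checkmark & & & \\
$C^2$ regularity at the origin of $\cH$ & \checkmark & & & \\
Integration along a segment in the ball & \checkmark & & & \\
Convex composition and tangent inequality on $\cH$ & & \checkmark & & \\
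Separate control of the term $\phi'(r)/r$ & \checkmark & \checkmark & \checkmark & \\
Cauchy--Schwarz or triangle inequality & \checkmark & \checkmark & \checkmark & \checkmark\\
Gradient formula and scalar calculus & \checkmark & \checkmark & \checkmark & \checkmark
\end{tabularx}
\caption{Routes to the sandwich bound. The Hessian route is that of \citet{tsuchida2026}. The convexity and splitting routes can be assembled from known tools, and are described in \S~\ref{sec:related}. In place of the first five rows, we use that an affine inequality holds on an interval if it holds at the endpoints.}
\label{tab:routes}
\end{table}

\section{Background}

\subsection{Generators and functional Bregman divergences}
Let $\cF$ be a real Hilbert space. We follow the terminology of \citet{tsuchida2026}.
\begin{definition}
\label{def:generator}
A \emph{generator} is a proper, lower semicontinuous, strictly convex function $\Phi:\cF\to(-\infty,\infty]$ whose domain has nonempty interior $\cA$, and which is Fr\'echet differentiable on $\cA$.
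Its FBD is given by~\eqref{eq:bd} for $f,g\in\cA$.
\end{definition}
Formula~\eqref{eq:bd} makes sense for any differentiable $\Phi$, and we use it in that generality.

\subsection{Kernel mean embedding and MMD}
Let $k$ be a bounded positive semidefinite kernel with reproducing kernel Hilbert space $\cH$.
The kernel mean embedding with respect to a base measure $\nu$ is $\mu(p)=\int k(x,\cdot)\,p(x)\,d\nu(x)$, and
\[
\MMD^2(p,q)=\|\mu(p)-\mu(q)\|_{\cH}^2 .
\]
As in \citet{tsuchida2026}, $\mu:\cF\to\cH$ is taken to be a bounded linear map. We use no other property of it.
For $R>0$, write $\mathcal P_R=\{p\in\cF:\|\mu(p)\|_{\cH}\le R\}$.

\subsection{Deformed squared MMD}
\begin{definition}
\label{def:deformed}
Let $\phi\in C^2([0,\infty))$ satisfy $\phi'(0)=0$, and put $\Phi(p)=\phi(\|\mu(p)\|_{\cH})$.
We call $d_\Phi$ a \emph{deformed squared MMD}.
Its comparison constants are
\[
m_\phi(R)=\inf_{0\le r\le R}\min\Big\{\phi''(r),\frac{\phi'(r)}{r}\Big\},
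\qquad
L_\phi(R)=\sup_{0\le r\le R}\max\Big\{\phi''(r),\frac{\phi'(r)}{r}\Big\},
\]
where $\phi'(r)/r$ is read as $\phi''(0)$ at $r=0$.
\end{definition}
\citet{tsuchida2026} also require $\phi'>0$ and $\phi''>0$ on $(0,\infty)$, which we do not need.
Their definition asks for $C^2$ regularity only on $(0,\infty)$, while their constants and their proof use it on $[0,\infty)$.
Appendix~\ref{app:origin} shows that our argument covers the weaker reading too.

\section{Properties of the divergences}

\subsection{Comparison with squared MMD}
\begin{theorem}
\label{thm:sandwich}
Let $\phi$ and $\Phi$ be as in Definition~\ref{def:deformed}, let $R>0$, and suppose that $m\le\phi''\le L$ on $[0,R]$.
Then for all $p,q\in\mathcal P_R$,
\[
\frac m2\,\MMD^2(p,q)\;\le\;d_\Phi(p,q)\;\le\;\frac L2\,\MMD^2(p,q).
\]
In particular, this holds with $m=m_\phi(R)$ and $L=L_\phi(R)$.
\end{theorem}

\begin{proof}
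Put $r=\|\mu(p)\|_{\cH}$, $s=\|\mu(q)\|_{\cH}$ and $t=\langle\mu(p),e\rangle_{\cH}$, where $e=\mu(q)/s$ if $s>0$ and $e=0$ otherwise.
The derivative of $\Phi$ at $q$ is $a\mapsto\phi'(s)\langle\mu(a),e\rangle_{\cH}$.
This is the chain rule when $s>0$, and when $s=0$ it holds because $\phi(\|\mu(a)\|_{\cH})-\phi(0)=o(\|a\|_{\cF})$.
The claim therefore reads
\begin{equation}
\label{eq:affine}
\frac m2\,(r^2-2st+s^2)\;\le\;\phi(r)-\phi(s)-\phi'(s)(t-s)\;\le\;\frac L2\,(r^2-2st+s^2).
\end{equation}
For fixed $r$ and $s$, all three expressions are affine in $t$, and $|t|\le r$ by Cauchy--Schwarz.
So it suffices to check~\eqref{eq:affine} at $t=\pm r$.

Extend $\phi$ to an even function. Since $\phi'(0)=0$, the extension is $C^2$, with $m\le\phi''\le L$ on $[-R,R]$.
At $t=\pm r$ we have $r^2=t^2$ and $\phi(r)=\phi(t)$, so~\eqref{eq:affine} becomes
\begin{equation}
\label{eq:taylor}
\frac m2\,(t-s)^2\;\le\;\phi(t)-\phi(s)-\phi'(s)(t-s)\;\le\;\frac L2\,(t-s)^2 .
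\end{equation}
This holds by Taylor's theorem, as the middle term is $\frac12\phi''(\xi)(t-s)^2$ for some $\xi\in[-R,R]$.
\end{proof}

The quotient $\phi'(r)/r$ played no part in the proof. It can also be dropped from the constants, and what remains is optimal.

\begin{proposition}
\label{prop:sharp}
We have $m_\phi(R)=\min_{[0,R]}\phi''$ and $L_\phi(R)=\max_{[0,R]}\phi''$.
If $\mu\ne0$, then the lower bound of Theorem~\ref{thm:sandwich} fails somewhere on $\mathcal P_R$ for every $m>m_\phi(R)$, and the upper bound fails somewhere for every $L<L_\phi(R)$.
\end{proposition}

\begin{proof}
For $r>0$, the mean value theorem gives $\phi'(r)/r=\phi''(\eta)$ for some $\eta\in(0,r)$. This proves the first claim.
For the second, choose $f$ with $\|\mu(f)\|_{\cH}=1$, and take distinct $r,s\in[0,R]$. Then $rf,sf\in\mathcal P_R$, and
\[
\frac{2\,d_\Phi(rf,sf)}{\MMD^2(rf,sf)}=\frac{2\big(\phi(r)-\phi(s)-\phi'(s)(r-s)\big)}{(r-s)^2}\longrightarrow\phi''(s)\qquad\text{as }r\to s .
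\]
Take $s$ to be a minimiser or a maximiser of $\phi''$ on $[0,R]$.
\end{proof}
Optimality here refers to the whole ball. Better constants may hold on a subset, such as the probability densities.

\subsection{Symmetric FBDs}
\citet[Theorem~12]{tsuchida2026} prove the next result for twice continuously differentiable generators of Legendre type, by differentiating the symmetry relation twice.
We instead read the linearity of the gradient off the three point identity of \citet{chen1993}.
Inner products and norms in this subsection are those of $\cF$.

\begin{theorem}
\label{thm:symmetric}
For any generator $\Phi$, the following are equivalent.
\begin{enumerate}
\item $d_\Phi(f,g)=d_\Phi(g,f)$ for all $f,g\in\cA$.
\item $\Phi(f)=\frac12\langle f,Tf\rangle+\langle f,b\rangle+c$ on $\cA$, for some bounded self-adjoint strictly positive operator $T$, some $b\in\cF$ and some $c\in\mathbb R$.
\item $d_\Phi(f,g)=\frac12\langle f-g,T(f-g)\rangle$ on $\cA\times\cA$, for some bounded self-adjoint strictly positive operator $T$.
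\end{enumerate}
Here strictly positive means that $\langle x,Tx\rangle>0$ for all $x\ne0$.
\end{theorem}

\begin{proof}
Substitution gives $(2)\Rightarrow(3)\Rightarrow(1)$.
Assume $(1)$. Fix $h\in\cA$, and put $G(x)=\nabla\Phi(h+x)-\nabla\Phi(h)$ on the neighbourhood $U=\cA-h$ of zero.
Expanding~\eqref{eq:bd} gives
\[
\langle x,G(y)\rangle=d_\Phi(h+x,h)+d_\Phi(h,h+y)-d_\Phi(h+x,h+y),\qquad x,y\in U.
\]
Since $d_\Phi$ is symmetric, it follows that
\begin{equation}
\label{eq:swap}
\langle x,G(y)\rangle=\langle y,G(x)\rangle
\qquad\text{and}\qquad
\langle x,G(x)\rangle=2\,d_\Phi(h+x,h).
\end{equation}

The first identity forces $G$ to be linear.
Indeed, for $x\in\cF$ choose $\varepsilon>0$ with $\varepsilon x\in U$, and set $Tx=G(\varepsilon x)/\varepsilon$.
Then $\langle y,Tx\rangle=\langle x,G(y)\rangle$ for all $y\in U$.
Since $U$ spans $\cF$, this shows that $Tx$ is independent of $\varepsilon$ and linear in $x$.
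Hence $T=G$ on $U$, and $\langle y,Tx\rangle=\langle x,Ty\rangle$ for all $x,y\in\cF$.

The second identity now reads
\[
\tfrac12\langle x,Tx\rangle=\Phi(h+x)-\Phi(h)-\langle x,\nabla\Phi(h)\rangle,\qquad x\in U,
\]
so $\Phi$ has the form in $(2)$, with $b=\nabla\Phi(h)-Th$.
The right side is positive for $x\ne0$ by strict convexity, and bounded near zero because $\Phi$ is continuous at $h$.
By scaling, there is a constant $C$ with $0<\langle x,Tx\rangle\le C\|x\|^2$ for all $x\ne0$.
Finally, applying $4\langle y,Tx\rangle=\langle x+y,T(x+y)\rangle-\langle x-y,T(x-y)\rangle$ to unit vectors gives $\|T\|\le C$.
\end{proof}

The proof is unchanged on a real normed space, if $\langle\cdot,\cdot\rangle$ is read as the dual pairing, $b$ as an element of $\cF^*$, and $T$ as a bounded symmetric map $\cF\to\cF^*$.
In particular it applies on $L^r(\nu)$, a case marked as open in Table~1 of \citet{tsuchida2026}.
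For a merely convex $\Phi$ it gives a positive semidefinite $T$.
The squared bias $\big(\int(f-g)\,d\nu\big)^2$ of \citet{frigyik2008} is of this kind, with $T$ of rank one.

\section{Application to universal and robust estimation}
We recall how the sandwich bound is used, following \citet{tsuchida2026} and \citet{cherief2022}.
The inequality~\eqref{eq:affine} involves only two vectors of $\cH$.
It therefore applies to all probability measures, including empirical measures that have no density in $\cF$, with $d_\Phi$ defined as its middle expression.
If $k$ is measurable and $k(x,x)\le1$, every such embedding has norm at most $1$.

Put $m=m_\phi(1)$ and $L=L_\phi(1)$, assume $m>0$, and write $\kappa=\sqrt{L/m}$.
Let $\widehat p_n$ be the empirical measure of $n$ independent draws from $p_0$, and let $\widehat\theta$ be a measurable minimiser of $d_\Phi(p_\theta,\widehat p_n)$ over a model $(p_\theta)_{\theta\in\Theta}$.
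The sandwich bound gives $\MMD(p_{\widehat\theta},\widehat p_n)\le\kappa\,\MMD(p_\theta,\widehat p_n)$ for every $\theta$. By the triangle inequality,
\[
\MMD(p_{\widehat\theta},p_0)\le\kappa\,\MMD(p_\theta,p_0)+(1+\kappa)\,\MMD(\widehat p_n,p_0).
\]
Independence gives $\mathbb E\,\MMD^2(\widehat p_n,p_0)=\big(\mathbb E_{X\sim p_0}k(X,X)-\|\mu(p_0)\|_{\cH}^2\big)/n\le1/n$.
One more use of the upper bound recovers the guarantee for independent data,
\[
\mathbb E\sqrt{d_\Phi(p_{\widehat\theta},p_0)}\;\le\;\sqrt{\frac L2}\,\Big(\kappa\inf_{\theta\in\Theta}\MMD(p_\theta,p_0)+\frac{1+\kappa}{\sqrt n}\Big).
\]

\section{Discussion and conclusion}

\subsection{Related works}
\label{sec:related}

\paragraph{The Hessian route.}
The sandwich bound is due to \citet{tsuchida2026}, and theirs is the only written proof of it that we know.
They compute the Hessian of $u\mapsto\phi(\|u\|_{\cH})$ and decompose it into two orthogonal projections, with eigenvalues $\phi''(r)$ and $\phi'(r)/r$.
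They then use that this map is $C^2$ on all of $\cH$, check that the segment from $q$ to $p$ stays in $\mathcal P_R$, and bound an integral remainder along it.
Our proof needs none of these steps, since it takes a second derivative only on the real line.

\paragraph{Reduction to collinear points.}
The closest precedent for our argument is \citet[Lemma~3]{kindermann2019}.
He compares the Bregman divergence of a power of a Hilbert norm with its reversal.
By differentiating their ratio in the cosine of the angle between the arguments, he finds that the maximum occurs at cosine $\pm1$.
\citet{nilsson2025} study the same asymmetry through the symmetry coefficient, and show that for powers of the Euclidean norm it does not depend on the dimension.
Our observation is that the reduction applies to the sandwich bound for any $\phi$, and that after an even extension both endpoints are instances of one Taylor formula.

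\paragraph{Convexity and splitting.}
Two further proofs can be put together from known tools.
The first uses the standard description of strong convexity and smoothness by subtracting a quadratic; see \citet{bauschke2017}.
One shows that $\phi(r)-mr^2/2$ and $Lr^2/2-\phi(r)$ are convex and nondecreasing on $[0,R]$, deduces that their compositions with the norm are convex on the ball, and applies the tangent inequality to each.
The second splits the divergence of a radial function into a divergence between radii and an angular term, as in \citet[Lemma~A.5]{mayo2026}; see also the chain rule of \citet[Proposition~3.8]{sprung2018}.
One splits the squared MMD in the same way, and compares the radial parts through $\phi''$ and the angular parts through $\phi'(s)/s$.
Both routes are short and avoid the Hessian.
Each still makes two estimates, one for each Hessian eigenvalue, whereas our proof makes only the estimate~\eqref{eq:taylor}.

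\paragraph{Symmetric divergences.}
In finite dimensions it is classical that symmetry forces a quadratic generator; see for example \citet{boissonnat2010}.
That a map satisfying $\langle x,G(y)\rangle=\langle y,G(x)\rangle$ must be linear is a textbook observation, usually made alongside the Hellinger--Toeplitz theorem.
Theorem~\ref{thm:symmetric} combines a local form of that observation with the three point identity.

\subsection{Conclusion}
The comparison between a deformed squared MMD and the squared MMD is decided on a single line through the origin.
This gives a short proof of the sandwich bound and identifies its best constants on the ball.
We have not determined the best constants over probability measures alone, which may depend on the kernel.

\appendix
\section{Generators without a second derivative at the origin}
\label{app:origin}
Suppose only that $\phi$ is $C^2$ on $(0,\infty)$ with $\phi''\ge0$, that it has right derivative $\phi'(0)=0$, and that $m\le\phi''\le L$ on $(0,R]$.
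The reduction of Theorem~\ref{thm:sandwich} to~\eqref{eq:taylor} uses first derivatives only, so it remains to check~\eqref{eq:taylor}.

The monotone function $\phi'$ has a limit at $0$, and this limit equals $\phi'(0)=0$ by the mean value theorem.
The even extension of $\phi$ is therefore $C^1$.
The continuous function $w(x)=\phi'(x)-mx$ is nondecreasing on $[-R,0]$ and on $[0,R]$, hence on $[-R,R]$.
So for $s,t\in[-R,R]$,
\[
0\le\int_s^t\big(w(x)-w(s)\big)\,dx=\phi(t)-\phi(s)-\phi'(s)(t-s)-\frac m2(t-s)^2 .
\]
The upper bound follows in the same way from $w(x)=Lx-\phi'(x)$.

Each bound uses only its own hypothesis, so the lower bound survives when $\phi''$ is unbounded.
For example, it holds for $\phi(r)=r^\alpha$ with $1<\alpha<2$ and $m=\alpha(\alpha-1)R^{\alpha-2}$, a case excluded in Table~2 of \citet{tsuchida2026}.

\end{document}
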